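# Fast Exact K-Means on Arbitrary Trees

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many fast clustering algorithms replace the input metric by a tree and then solve the problem exactly on that tree. Draganov [Dra22] takes this route to accelerate coreset construction. His main theorem concerns the exact step: it asserts that greedy merging finds an optimal k-median clustering of a 2-RHST in $O(n)$ time. A 2-RHST is a binary tree whose leaves share one depth and whose edge lengths halve at each level. In this paper we drop the restrictions on both the tree and the objective.

The input is any tree with nonnegative edge lengths. Each node $y$ has an opening cost $o_y\in[0,\infty]$ and a nondecreasing loss $f_y:[0,\infty)\to\mathbb R$. The losses are piecewise polynomial of degree at most a constant $z$, and $n$ counts the nodes and the pieces. Given $2\le k\le n$, we seek a nonempty set $S$ of at most $k$ nodes minimizing
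$$\sum_{c\in S}o_c+\sum_y f_y(d(y,S)).$$
Weighted k-means is the case $f_y(x)=w_yx^2$. The model also includes higher integer powers, the Huber and Tukey losses, k-means with outlier penalties, and maximum coverage.

To our knowledge, the best previous bound is Tamir's $O(kn^2)$ [Tam96], even for k-means with an arbitrary constant $k$. We give a Las Vegas algorithm (Theorem 3) that finds an exact optimum in expected time
$$n^{1+\varepsilon}\,k^{O(\log k)}\qquad\text{for every fixed }\varepsilon>0.$$
This is $n^{1+o(1)}$ whenever $k=2^{o(\sqrt{\log n})}$, which includes every polylogarithmic $k$. If the losses are step functions, as in maximum coverage, the expected time is $\tilde O(nk^3)$.

Tamir's dynamic program has two quadratic steps. The first evaluates every subtree against every center outside it. We store these costs as functions of the distance to that center, and prove that they have almost linearly many pieces.

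The second finds, for every subtree, the best center inside it. We do not search for this center directly. Instead, we take the centers in random order and ask which subtrees each one improves. There are few improvements in expectation. Moreover, they can be detected using functions of exactly the kind that arise in the first step.

The generality has a price. Unlike the bound claimed in [Dra22], ours depends on $k$, and for large $k$ Tamir's bound remains better.

## 2 Related Work

**Hierarchical trees.** The coreset construction of [Dra22] was completed in [DSS24]. When centers must be leaves, k-median on an RHST is solvable in near-linear time [CLN+21]. In the same setting, k-median and k-means on any ultrametric are solvable in sorting time [D+25].

Theorem 2 of [Dra22] allows centers at internal nodes, and in that form it needs a correction. Take a deep 2-RHST whose root is at distance about 4 from the leaves, and let a *group* be a set of leaves of negligible diameter.

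- On the left, two groups of two points meet at height 1, and a single point joins them at height 2.
- On the right, two groups of seven points meet at height $1/4$.

For $k=3$, the successive cheapest merges cost about $0$, $3.5$ and $4$. One center on the left and two on the right cost only about $7$. We therefore make no use of the merge rule.

**General trees.** Tamir's algorithm handles all nondecreasing losses. For linear losses and constant $k$, Benkoczi and Bhattacharya [BB05] obtain $O(n\log^{k+2}n)$. This is the closest earlier result, and it is faster than ours in that special case, but it does not cover k-means. For maximum coverage, the bounds we know are $O(kn^2)$ [MZH83] and, for one center, $O(n\log n)$ [Spo10].

**Techniques.** Storing a tree dynamic program as piecewise functions is an idea of [SF02, BB05]. Theorem 1 combines a tree partition in the style of [Fre85] with a halving argument inspired by Gusfield's bound for parametric shortest paths [Gus80]. Theorem 2 uses the random sampling principle of [CS89, Cha99]. We also use heavy paths [ST83].

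## 3 Algorithm Description

We begin with the classical dynamic program and then remove its two bottlenecks in turn. We work on a real RAM that finds the roots of a degree-$z$ polynomial in constant time. Hidden constants may depend on $z$ and $\varepsilon$, and $\tilde O$ hides powers of $\log n$. A *piece* of a function is an interval, possibly a single point, on which it agrees with a polynomial of degree at most $z$.

### 3.1 $O(kn^2)$ time clustering on a tree

We first normalize the input. If the pieces of $f_y$ have endpoints $0=a_0<\dots<a_l=\infty$, then
$$f_y(x)-f_y(0)=\sum_{i=1}^{l}\Big(f_y\big(\min(\max(x,a_{i-1}),a_i)\big)-f_y(a_{i-1})\Big).$$
Drop the constant $f_y(0)$. Move each summand to a new leaf of infinite opening cost, joined to $y$ by an edge of length zero. Move the option of opening $y$ to one more such leaf. Then root the tree and split high-degree nodes with zero-length edges.

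The result has $O(n)$ nodes, and every internal node has two children. Only leaves can be centers or have nonzero losses. Each loss is defined on all of $\mathbb R$, is nondecreasing, vanishes at $0$, and has at most three pieces. We write $T_v$ for the subtree rooted at $v$.

A *clustering* partitions the nodes into connected parts and chooses a leaf of each part as its center. It pays the opening costs and the loss of each node at its distance to its own center.

The cheapest clustering with at most $k$ parts solves our problem. In one direction, reassigning nodes to their nearest centers cannot increase a loss. In the other, take a set $S$ and discard centers until no two are at distance zero. Assign each node to its nearest center, breaking ties by a fixed order on $S$. If $y$ is assigned to $c$, then so is every node between them, so the parts are connected.

We record costs in vectors indexed by $0,\dots,k$. Let $\wedge$ be the entrywise minimum and let
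$$(V\otimes W)[j]=\min_{0\le i\le j}\big(V[i]+W[j-i]\big).$$
This product is associative and commutative, distributes over $\wedge$, and has identity $e=(0,\infty,\dots,\infty)$.

A *cut* of a rooted tree is a set of nodes $u$, none an ancestor of another, each with an integer *budget* $j_u\ge1$. A node is *covered* if it lies in the subtree of a node of the cut. The dynamic program has three tables.

1. $F_v[j]$ is the least cost of a clustering of $T_v$ with $j$ parts.
2. $U_{v,c}[j]$ is the same minimum, given that the part containing $v$ has center $c$.
3. $G_v(x)[j]$ is the minimum, over cuts of $T_v$ with total budget $j$, of
$$\sum_{u\text{ in the cut}}F_u[j_u]+\sum_{y\in T_v\text{ uncovered}}f_y(x+d(v,y)).$$

Thus $G_v(x)$ lets an outside center, at distance $x$ from $v$, serve the uncovered nodes.

At a leaf, $F_v=U_{v,v}$ has $o_v$ in entry 1 and $\infty$ elsewhere. The vector $G_v(x)$ is the same, except that its entry 0 is $f_v(x)$. If $v$ has children $a,b$ and $c$ is a leaf of $T_a$, then
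$$\begin{aligned}U_{v,c}&=U_{a,c}\otimes G_b(d(c,b)),\qquad F_v=\bigwedge_{c'\text{ leaf of }T_v}U_{v,c'},\\ G_v(x)&=F_v\wedge\big(G_a(x+d(v,a))\otimes G_b(x+d(v,b))\big).\end{aligned}\tag{1}$$
For the first identity, note that the part containing $v$ also contains $a$. Removing this part from $T_b$ leaves whole subtrees, which are clustered independently. The last identity distinguishes whether $v$ is in the cut.

The optimum is the smallest entry of $F_{\rm root}$. Evaluating (1) for all pairs of a node and a center is essentially Tamir's algorithm.

### 3.2 Compressing the tables

We will store tables such as $G_v$ as sorted lists of pieces, so we must bound the lengths of these lists.

By the theory of Davenport–Schinzel sequences [SA95], the minimum of $p$ polynomials of degree at most $z$, each restricted to an interval, has $O(\lambda_{z+2}(p))=O(p\log 2p)$ pieces. This implies the following.

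> $(*)$ The minimum of $r$ functions on $\mathbb R$ with $p$ pieces in total has $O(p\log 2r)$ pieces.

Indeed, the line can be split into $O(p/r)$ intervals that each meet at most $2r$ pieces. A sum of functions has at most as many pieces as its summands have in total.

We need a more general object than $G_v$. A *cut instance* is a rooted tree with at most two children per node, in which each node $y$ carries:

- arbitrary prices $\pi_y[1],\dots,\pi_y[k]\in\mathbb R\cup\{\infty\}$;
- a function $\phi_y$ on $\mathbb R$ that either has at most three pieces or is identically $\infty$.

The *table* of the instance is
$$E(x)[j]=\min_{\text{cuts of total budget }j}\Big(\sum_{u\text{ in the cut}}\pi_u[j_u]+\sum_{y\text{ uncovered}}\phi_y(x)\Big).$$
Infinite prices keep a node out of the cut, while $\phi_y\equiv\infty$ forces $y$ to be covered. Each entry of $E$ is either finite everywhere or identically $\infty$. We count the latter as one piece.

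The idea of the next bound is that every cut splits into independent choices. One is made in a much smaller tree, and each of the others uses at most half of the budget.

**Theorem 1.** Fix $\varepsilon>0$. In a cut instance with $m$ nodes, every entry of the table has at most $m^{1+\varepsilon}k^{O(\log k)}$ pieces. If the $\phi_y$ are step functions, it has at most $3m$ pieces.

*Proof.* For step functions, the cost of every cut is constant on each interval of the common refinement of their pieces. This proves the second claim.

For the first, let $N(m,j)$ be the largest number of pieces in any of the entries $0,\dots,j$, over instances with at most $m$ nodes. Then $N(m,0)\le3m$ and $N(1,j)\le3$. Let $g\ge2$ be a parameter.

*Partitioning the tree.* Repeatedly mark a lowest node whose remaining subtree has more than $m/g$ nodes, and remove that subtree. This marks fewer than $g$ nodes. In the original tree, also mark all their lowest common ancestors, for fewer than $2g$ marks in total.

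Define the *blocks* to be the individual marked nodes and the connected components of unmarked nodes. There are at most $7g$ blocks, and each unmarked block has at most $m/g$ nodes. At most one subtree hangs directly below an unmarked block. Otherwise, the lowest common ancestor of two marked nodes would lie inside it. So at most two subtrees hang directly below any block $C$, and they attach to the same node $a_C\in C$. If there are none, choose $a_C\in C$ arbitrarily.

*Classifying the cuts.* Consider a cut with total budget $j\ge1$. Let $T_C$ denote the subtree rooted at the top node of a block $C$. Choose a lowest block $C$ for which $T_C$ holds more than $j/2$ of the budget.

Each subtree hanging below $C$ holds budget at most $j/2$, and so does the complement of $T_C$. Since $T_C$ contains a node of the cut, no proper ancestor of its root is in the cut.

The *type* of the cut records three things:

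- the block $C$;
- the budgets in $C$, in each hanging subtree, and outside $T_C$;
- whether $a_C$ is covered.

There are at most $\kappa=2(k+1)^3$ types per block. Once the type is fixed, the choices in the following regions are independent, and the best choice in each is an entry of the table of a cut instance.

1. *Outside $T_C$.* Set the prices of the proper ancestors of the root of $T_C$ to $\infty$.
2. *Inside $C$.* If $a_C$ must be covered, set $\phi_{a_C}\equiv\infty$. Otherwise, set the prices of $a_C$ and its ancestors to $\infty$.
3. *In each hanging subtree.* If $a_C$ is covered, the subtree has budget zero and contributes nothing. Otherwise, it is left unchanged.

The least cost of a given type is the sum of these entries. It therefore has at most $N(|C|,j)+3N(m,\lfloor j/2\rfloor)$ pieces. Entry $j$ of the table is the minimum over at most $7g\kappa$ types. By $(*)$, its number of pieces is at most
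$$\Lambda\sum_C\Big(N(|C|,j)+3N(m,\lfloor j/2\rfloor)\Big),\qquad \Lambda=c_0\,\kappa\log(14g\kappa),\tag{2}$$
where $c_0\ge1$ depends only on $z$. Since $N$ is monotone, (2) also bounds the entries $1,\dots,j-1$.

*Solving the recurrence.* Choose $g=k^{O(1)}$ so that $g^\varepsilon\ge2\Lambda$. Put $\Gamma_0=3$ and $\Gamma_j=56g\Lambda\,\Gamma_{\lfloor j/2\rfloor}$. We show that $N(m,j)\le\Gamma_jm^{1+\varepsilon}$ by induction on $j$ and then on $m$. The cases $j=0$ and $m=1$ were given above.

The terms $N(|C|,j)$ for unmarked blocks sum to at most $\Gamma_j\,m\,(m/g)^\varepsilon$. For a marked block, this term is at most $3\le\Gamma_{\lfloor j/2\rfloor}m^{1+\varepsilon}$. Hence (2) is at most
$$\big(\Lambda g^{-\varepsilon}\Gamma_j+28g\Lambda\,\Gamma_{\lfloor j/2\rfloor}\big)m^{1+\varepsilon}\le\Gamma_jm^{1+\varepsilon}.$$
Finally, $\Gamma_k=3(56g\Lambda)^{\lfloor\log_2k\rfloor+1}=k^{O(\log k)}$. □

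Write $H(m)$ for the applicable bound, either $\Gamma_km^{1+\varepsilon}$ or $3m$. In both cases $H(m)\ge m$ and $H(m)+H(m')\le H(m+m')$.

The sum or minimum of two stored functions takes linear time to compute. An entry of a product of two tables is a minimum of at most $k+1$ sums, and $(*)$ bounds the size of every partial minimum. So $\otimes$ and $\wedge$ take $\tilde O(k^3H(m))$ time on tables of instances with $O(m)$ nodes. Evaluating a stored table at one argument takes $\tilde O(k)$ time by binary search.

### 3.3 Accelerating the search for centers

The tables $G_v$ use the vectors $F_u$ as prices. We must still compute those vectors without trying every center at each of its ancestors.

Decompose the tree into heavy paths by always continuing into a child with the larger subtree. Each node lies below the top nodes of $O(\log n)$ paths.

Fix a heavy path that is not a single leaf. Call its bottom leaf $b_1$, and insert a node $v_1$ at distance zero above it. Let $v_1,\dots,v_r$ be the non-leaf nodes of the path from bottom to top. For $i\ge2$, let $b_i$ be the child of $v_i$ that is off the path. We call the trees $T_{b_i}$ the *side trees*.

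Put $p_i=d(v_1,v_i)$. For a leaf $c$ of $T_{b_i}$, put
$$\alpha_c=d(c,v_i)-p_i,\qquad\beta_c=d(c,v_i)+p_i.$$
Then $d(c,v_q)$ equals $\alpha_c+p_q$ for $q\ge i$, and it equals $\beta_c-p_q$ for $q\le i$. For an interval $J\subseteq[1,r]$, define
$$A_J(x)=\bigotimes_{i\in J}G_{b_i}\big(x+p_i+d(v_i,b_i)\big),\qquad B_J(x)=\bigotimes_{i\in J}G_{b_i}\big(x-p_i+d(v_i,b_i)\big).$$
Empty products equal $e$. The table $A_J$ gives the cost of the side trees in $J$ when the path is served from below, and $B_J$ does so when it is served from above.

Let $m(J)=|J|+\sum_{i\in J}|T_{b_i}|$. Both $A_J$ and $B_J$ are tables of cut instances with $m(J)$ nodes. To see this, take the path nodes in $J$ with infinite prices, together with their side trees with prices $F_u$. Give each leaf $y$ the function $f_y(x+\beta_y)$ for $A_J$, or $f_y(x+\alpha_y)$ for $B_J$. All other functions are zero.

The *canonical* intervals are obtained from $[1,r]$ by repeatedly splitting an interval $J$ into a lower half $J^-$ and an upper half $J^+$. Every interval is a disjoint union of $O(\log n)$ canonical ones.

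Now let $I=[s,t]$ be canonical. Let $X$ be a set of leaves from side trees with index below $s$, and suppose we know $U_{v_{s-1},c}$ for each $c\in X$. By (1),
$$U_{v_q,c}=U_{v_{a-1},c}\otimes A_{[a,q]}(\alpha_c)\qquad(s\le a\le q\le t).\tag{3}$$
Our goal is to find $\bigwedge_{c\in X}U_{v_q,c}$ for every $q\in I$.

We keep a *record* $\theta_q[j]$ for each $q\in I$ and $1\le j\le k$. Initially, all records equal a number $M$ that exceeds the cost of every finite-cost clustering of a subtree. For example, take $M=1+\sum_{o_c<\infty}o_c+\sum_yf_y(L)$, where $L$ is the total edge length.

Order $X$ uniformly at random and split it into consecutive batches of sizes $1,2,4,\dots$. The last batch may be shorter. Each batch is processed in three steps.

1. **Turn the records into prices.** Put $\rho_q[0]=\infty$ and $\rho_q[k+1-j]=-\theta_q[j]$ for $1\le j\le k$. For each canonical $J=[a,b]\subseteq I$, build
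$$R_J(x)=\bigwedge_{q\in J}\big(A_{[a,q]}(x)\otimes\rho_q\big).$$
Start with the singletons and use $R_J=R_{J^-}\wedge(A_{J^-}\otimes R_{J^+})$.

2. **Search for improvements.** For each $c$ in the batch, descend through the canonical intervals, starting at $I$. On reaching $J=[a,b]$, we hold the vector $V=U_{v_{a-1},c}$. Abandon $J$ unless
$$\min_{1\le i\le k}\big(V[i]+R_J(\alpha_c)[k+1-i]\big)<0.\tag{4}$$
If (4) holds and $J=\{q\}$, report $U_{v_q,c}=V\otimes A_J(\alpha_c)$. If (4) holds and $J$ is longer, visit $J^-$ with $V$ and visit $J^+$ with $V\otimes A_{J^-}(\alpha_c)$.

3. **Update.** After the whole batch has been searched, lower the records using the reported vectors.

At the end, we replace each record that still equals $M$ by $\infty$.

**Theorem 2.** Suppose $A_J$ is stored for every canonical $J\subseteq I$. Then the procedure computes $\bigwedge_{c\in X}U_{v_q,c}$ for all $q\in I$, along with a minimizing center for each finite entry. Its expected running time is $\tilde O\big(k^2|X|+k^3H(m(I))\big)$.

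*Proof.* Expand $R_J$ in (4). If $V$ uses budget $i$ and $A_{[a,q]}$ uses budget $i'$, then $\rho_q$ is read at index $k+1-(i+i')$. Its value there is $-\theta_q[i+i']$ if $i+i'\le k$, and $\infty$ otherwise. Since $V[0]=\infty$, equation (3) shows that the left side of (4) equals
$$\min_{q\in J}\ \min_{1\le j\le k}\big(U_{v_q,c}[j]-\theta_q[j]\big).$$
So the search reports exactly the pairs $(c,q)$ for which $c$ strictly improves a record at $q$. After each batch, every record is therefore the minimum of $M$ and the values of all centers seen so far. This proves correctness.

To bound step 1, we show that $R_J$ is itself the table of a cut instance. Take the instance for $A_J$, where $J=[a,b]$, and turn its path upside down so that $v_a$ is the root. Append a new node $v'_{b+1}$ below $v_b$, with function identically $\infty$. Keep the infinite prices at $v_a$. For each $q\in J$, give the path node directly below $v_q$ the prices $\rho_q$.

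A cut of finite cost must cover $v'_{b+1}$, so it contains exactly one path node. If this node is directly below $v_q$, the rest of the cut is an arbitrary cut of the side trees $a,\dots,q$. The table of this instance is thus $R_J$. By Theorem 1 and the superadditivity of $H$, step 1 takes $\tilde O(k^3H(m(I)))$ time.

To bound step 2, fix a record and consider the batch of size at most $2^\ell$. It is preceded by $2^\ell-1$ centers. The center at a given position in the batch can improve the record only if it is strictly better than all of them. By symmetry among these $2^\ell$ positions, this has probability at most $2^{-\ell}$. Each record therefore causes at most one report in expectation, and the batch has at most $k|I|$ expected reports.

Every interval that passes (4) contains a report for that center. A center with $h$ reports thus visits $O(1+h\log n)$ intervals, at a cost of $\tilde O(k^2)$ each. Step 3 costs $O(k)$ per report. Summing over the $O(\log n)$ batches and using $|I|\le H(m(I))$ gives the bound. □

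### 3.4 k-means clustering in $n^{1+\varepsilon}k^{O(\log k)}$ time on any tree

We process the heavy paths from the bottom up. For each path we compute $F_v$ at all its nodes. At its top node $v$, we also compute the stored table $G_v$ and the vectors $U_{v,c}$ for all leaves $c\in T_v$. These are immediate for a single leaf. For any other path, we may assume they are known for the side trees.

Put $D_0=e$ and $D_t(x)=G_{v_t}(x-p_t)$. By (1), we have $D_t=F_{v_t}\wedge(D_{t-1}\otimes B_{\{t\}})$. For $I=[s,t]$, define
$$K_I(x)=\bigwedge_{q\in I}\big(F_{v_q}\otimes B_{[q+1,t]}(x)\big).$$
Unrolling the recurrence gives
$$D_t=K_I\wedge(D_{s-1}\otimes B_I),\qquad K_I=K_{I^+}\wedge(K_{I^-}\otimes B_{I^+}).\tag{5}$$
The table $K_I$ also comes from a cut instance. In the instance for $B_I$, give each $v_q$ the prices $F_{v_q}$, and give $v_s$ the function identically $\infty$.

For a leaf $c\in T_{b_i}$ and $t\ge i$, the recurrences (1) give
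$$U_{v_t,c}=U_{b_i,c}\otimes D_{i-1}(\beta_c)\otimes A_{[i+1,t]}(\alpha_c).\tag{6}$$

We first build $A_J$ and $B_J$ for every canonical $J$ by multiplying the tables of its halves. Once $K_J$ is also stored for the canonical $J\subseteq[1,i-1]$, we can evaluate (6) in $\tilde O(k^2)$ time. To do so, split $[1,i-1]$ and $[i+1,t]$ into canonical intervals, and apply the first identity of (5) at the single argument $\beta_c$.

Initialize every $F_{v_q}$ to $\infty$ and call $\mathrm{Solve}([1,r])$, which is defined as follows.

If $I=\{i\}$, evaluate $U_{v_i,c}$ for all leaves $c\in T_{b_i}$. Lower $F_{v_i}$ using these vectors, and set $K_I=F_{v_i}$. Otherwise:

1. Call $\mathrm{Solve}(I^-)$.
2. Let $X$ be the leaves of the side trees in $I^-$, and let $u=\max I^-$. Evaluate $U_{v_u,c}$ for all $c\in X$.
3. Apply Theorem 2 to $X$ and $I^+$, and lower each $F_{v_q}$ with $q\in I^+$ using the result.
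4. Call $\mathrm{Solve}(I^+)$, and then build $K_I$ from (5).

Finally, evaluate $U_{v_r,c}$ for every leaf $c\in T_{v_r}$, and obtain $G_{v_r}$ by shifting $D_r=K_{[1,r]}\wedge B_{[1,r]}$. Whenever an entry of $F$ is lowered, we remember the center responsible.

**Theorem 3.** Fix $z$ and $\varepsilon>0$. On any tree with opening costs and nondecreasing piecewise polynomial losses of degree at most $z$, the algorithm finds an optimal set of at most $k$ centers in expected time $n^{1+\varepsilon}k^{O(\log k)}$. In particular, this holds for k-means with arbitrary nonnegative real weights. For step losses, the expected time is $\tilde O(nk^3)$.

*Proof.* We claim that the following holds on entry to $\mathrm{Solve}([s,t])$.

- The vectors $F_{v_q}$ with $q<s$ are correct, as are the tables $K_J$ for canonical $J\subseteq[1,s-1]$.
- For $q\in[s,t]$, the current $F_{v_q}$ is the minimum of $U_{v_q,c}$ over the leaves $c$ of the side trees $1,\dots,s-1$.

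We also claim that, on exit, the first statement holds with $t+1$ in place of $s$.

The entry conditions hold for the initial call. For a singleton $\{i\}$, they allow us to evaluate (6). The only centers not yet considered at $v_i$ are those of $T_{b_i}$, so $F_{v_i}$ and $K_{\{i\}}$ become correct.

For a longer interval, the entry conditions pass directly to $I^-$. After that call, every table needed in step 2 is available. By Theorem 2, step 3 then establishes the entry conditions for $I^+$. After the second call, (5) gives the correct $K_I$. This proves both claims by induction. Hence the algorithm computes every $F_v$ correctly, whatever its random choices.

For the running time, charge to a canonical interval $I$ the construction of $A_I$, $B_I$ and $K_I$, and the nonrecursive work of $\mathrm{Solve}(I)$. By Theorems 1 and 2, this charge is $\tilde O(k^3H(m(I)))$ in expectation.

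The intervals at each of the $O(\log n)$ recursion depths are disjoint. A path with top node $v$ therefore costs $\tilde O(k^3H(|T_v|))$. Top nodes with the same number of light edges above them have disjoint subtrees, and this number is $O(\log n)$. The total expected time is thus $\tilde O(k^3H(n))$.

It remains to recover the centers. Take the best entry of $F_v$ at the root and its remembered center $c$. Since all $F_u$ are known, (1) recomputes $U_{v,c}$ in $O(nk^2)$ time, because each $G_u$ is needed only at the argument $d(c,u)$. Tracing back gives the part served by $c$ and the budgets of the subtrees hanging below it. We repeat this in those subtrees. There are at most $k$ parts, so recovery takes $O(nk^3)$ time.

Substituting the two bounds for $H$ proves the theorem. For the first bound, we apply Theorem 1 with $\varepsilon/2$ to absorb the logarithms. □

The algorithm itself does not depend on $\varepsilon$. Its expected time is therefore $n^{1+o(1)}$ whenever $\log^2k=o(\log n)$.

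Some restriction on the losses is necessary, even with one center. Place $n$ points at the hub of a star whose only permitted centers are leaves at distances $i=1,\dots,n$, with opening costs $n(n-i)$. Let every point have loss $i$ at distance $i$, except that one of these $n^2$ values may be lowered by $1/2$. The losses remain nondecreasing, and the optimum is below $n^2$ exactly when a value was lowered. If the losses are accessible only through evaluation, deciding this requires $\Omega(n^2)$ queries.

## 4 Questions

- Can the dependence on $k$ be reduced for k-means? Theorem 1 is the only source of the factor $k^{O(\log k)}$, so a better bound there would speed up the same algorithm.
- Can the random order in Theorem 2 be replaced by a deterministic one at comparable cost?
- On a 2-RHST with centers allowed at internal nodes, is there an exact algorithm whose running time is near-linear for every $k$?
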